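\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}

\begin{document}

\title{A Sign Test for the Absence of Spurious Local Minima in Non-negative Rank-1 Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
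\maketitle

\begin{abstract}
This paper revisits the landscape of non-negative rank-1 robust principal component analysis (RPCA) with the $\ell_1$ loss. The main probabilistic theorem of Fattahi and Sojoudi states that, under random sampling and a constant fraction of gross errors, the true components form the only local minimum. We give a short proof for both the symmetric and the asymmetric problem, with the original objective functions and constants. The proof multiplies the stationarity equations by the signs of the errors and adds them up. It also lowers the required sampling rate for an $m\times n$ matrix, $m\le n$, by a factor of $n/m$. The original argument passes through a deterministic theorem on vertex degrees. We show that this theorem is false as stated, and prove it with the minimum degree replaced by an expansion constant.
\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) seeks a low-rank matrix from measurements of which a few are grossly wrong~(\cite{clmw}). In its non-negative rank-1 version, one observes the entries indexed by a set $\Omega$ of
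\begin{equation}
X=\bu^*{\bv^*}^\top+S\in\mathbb{R}^{m\times n},
\end{equation}
where $\bu^*$ and $\bv^*$ are positive vectors and $S$ is sparse. In the symmetric version, $\bv^*=\bu^*$ and $S=S^\top$. Following the factorization approach of~\cite{bm}, one minimizes a regularized form of
\begin{equation}\label{loss}
\sum_{(i,j)\in\Omega}|u_iv_j-X_{ij}|
\end{equation}
over $\bu,\bv\ge0$, with $\bv=\bu$ in the symmetric version. This function is neither convex nor smooth. Fattahi and Sojoudi~\cite{fs} nevertheless stated two main guarantees that its only local minimum is the truth: a deterministic one, and a probabilistic one deduced from it.\footnote{All statements and numbers quoted from~\cite{fs} refer to its arXiv version.}

\subsection{The Issue with the Known Proof}

The proof in~\cite{fs} sorts the ratios $u_i^*/u_i$, establishes inequalities between them, and perturbs the coordinates with the most extreme ratios. The effect on~\eqref{loss} is expanded over four classes of measurements. The asymmetric problem needs a further perturbation defined by six cases, and its noisy version is left to the reader. Moreover, the noisy argument has a gap. A correct measurement that joins an increased coordinate to a decreased one produces no descent, but is counted as though it did.

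We observe that the order of the ratios is irrelevant. It is enough to know which coordinates lie above the truth and which lie below it. This information gives one inequality, from which the noiseless and noisy results follow for both problems.

\section{Contributions}

Let $\bw^*=\bu^*$ and $m=n$ in the symmetric case. Let $\bw^*=(\bu^*,\bv^*)$ and $m\le n$ in the asymmetric case, with the factors scaled to have equal norms. Put $\kappa=w^*_{\max}/w^*_{\min}$. The measurements form a graph, whose edges split into the \textbf{good} set $G$, where $S_{ij}=0$, and the \textbf{bad} set $B$. We write $\delta$ and $\Delta$ for minimum and maximum degree.

\begin{theorem}[Informal, Deterministic Guarantee]\label{inf_det}
The regularized problem has $\bw^*$ as its only local minimum if $\kappa^4\Delta(B)\lesssim h(G)$. Here $h(G)>0$ measures how far $G$ is from having a bipartite component (symmetric case) or from being disconnected (asymmetric case).
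\end{theorem}

\begin{theorem}[Informal, Probabilistic Guarantee]\label{inf_prob}
Let each entry be observed with probability $p$ and corrupted with probability $d$. With high probability, the regularized problem has $\bw^*$ as its only local minimum if
\[
p\gtrsim\frac{\kappa^4\log n}{m},\qquad d\lesssim\frac{m}{n\kappa^4}.
\]
\end{theorem}

The formal versions compare with~\cite{fs} as follows.
\begin{itemize}
\item[-] Theorem~\ref{thm_prob} proves the probabilistic main theorem \cite[Theorem~3]{fs} in full, with the constants and the description of stationary points given in \cite[Theorems~10 and~11]{fs}. Its failure probability is smaller, and it replaces $n\log n/m^2$ by $\log n/m$.
\item[-] The deterministic main theorem \cite[Theorem~2, formally Theorems~8 and~9]{fs} has $\delta(G)$ in place of $h(G)$. \textbf{We do not prove that statement, because it is false} (Proposition~\ref{prop_counter}). Theorem~\ref{thm_det} corrects it. We recover the original statement when there is no noise (Theorem~\ref{thm_clean}) and when all entries are observed (Corollary~\ref{cor_full}).
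\item[-] The formal asymmetric theorems of~\cite{fs} also call the origin a local maximum. This side claim is false (Remark~\ref{rem_origin}), and we prove instead that the origin is not a local minimum.
\end{itemize}
Beyond elementary calculus and convexity, the only result we use without proof is the Chernoff bound.

\section{Related Work}

\noindent{\bf Non-smooth landscapes:} The fully observed, noiseless rank-1 problem without sign constraints is studied in~\cite{jozls,jl22,gs,jl24}. For higher rank and sparse noise, Gong, Lai and Ma~\cite{glm} certify local optimality of the true factors. These works do not give the global landscape under missing and corrupted entries, and we know of no proof of Theorem~\ref{inf_prob} other than the argument in~\cite{fs}.

\vspace{2mm}
\noindent{\bf Sources of the argument:} We take from~\cite{fs} the formulation, the treatment of zero coordinates, and the idea of confining stationary points to a box. Our test vector is a relative of their perturbation, which rescales only the extreme coordinates. Closer still is \cite[Lemma~1]{jl24}. There, Josz and Lai pair the stationarity equations with the same vector as our symmetric one, after a step-function analysis has shown that the ratios take only two values. Our point is that, for positive vectors, the test needs no such preparation and tolerates missing and corrupted entries. Testing an equation against a sign is itself a classical device, as in Kato's inequality~(\cite{kato}).

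\vspace{2mm}
\noindent{\bf Graph conditions:} In the asymmetric case, $h$ is the usual edge expansion. In the symmetric case, it is a version of the bipartiteness parameters of Desai and Rao~\cite{dr} and Trevisan~\cite{trevisan}. Comparing the $\ell_1$ mass on good and bad measurements is standard in $\ell_1$ decoding~(\cite{ct}). Ma and Olshevsky~\cite{mo} characterize the success of a different algorithm for robust rank-1 completion by another strengthening of connectivity.

\section{Preliminaries}

We treat both problems at once, on the vertex set $V=\{1,\dots,N\}$. In the \textbf{symmetric case}, $N=n$, $\bw=\bu$, and $\sigma_i=0$ for all $i$. In the \textbf{asymmetric case}, $N=m+n$, $\bw=(\bu,\bv)$, column $j$ is renamed $m+j$, and $\sigma_i$ equals $1$ on rows and $-1$ on columns. The problem is
\begin{equation}\tag{P}\label{P}
\min_{\bw\ge0}\ F(\bw)=\sum_{(i,j)\in\Omega}|w_iw_j-X_{ij}|+\alpha\Big|\sum_{i}\sigma_iw_i^2\Big|+\lambda\sum_i(w_i-1)_+^4,
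\end{equation}
where $\alpha>0$ is arbitrary and $t_+=\max\{t,0\}$. The choices $\lambda=0$ and $\lambda=N/2$ give exactly the noiseless and the noisy formulations of~\cite{fs}. We keep the standing assumptions of that paper.

\begin{assumption}\label{assum}
We have $\bw^*>0$, $w^*_{\max}=1$ and $\sum_i\sigma_i(w_i^*)^2=0$. For some $c\in(0,1]$, every observed entry satisfies $X_{ij}>\gamma:=c/\kappa^2$.
\end{assumption}

The last condition is \cite[Assumption~1]{fs}; without noise it holds with $c=1/2$. The balance condition fixes the scaling of the two factors, as in \cite[Appendix~C]{fs}. Note that $\gamma\le w_i^*\le1$ for all $i$.

\vspace{2mm}
\noindent{\bf Graphs:} We identify a set $E$ of pairs with the graph on $V$ that has one edge for each pair. A loop counts twice toward the degree. If $E$ lists both $(i,j)$ and $(j,i)$, they are parallel edges. Thus all degrees are at most $2N$, and at most $N$ in the asymmetric case. The sum $\sum_{j\sim i}$ runs over the neighbors of $i$ in $\Omega$ with these multiplicities. Let $\partial_EA$ be the set of edges of $E$ with exactly one end in $A$.

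\begin{definition}
The \textbf{expansion} of $E$ in the symmetric and the asymmetric case is, respectively,
\[
h(E)=\min_{0\ne\bs\in\{-1,0,1\}^N}\frac{\sum_{(i,j)\in E}|s_i+s_j|}{\|\bs\|_1},
\qquad\qquad
h(E)=\min_{0<|A|\le N/2}\frac{|\partial_EA|}{|A|}.
\]
\end{definition}

Testing a single vertex shows that $h(E)\le\delta(E)$. In the symmetric case, $h(E)>0$ if and only if $E$ has no bipartite component, since the numerator vanishes exactly when $\bs$ properly colors with $\pm1$ every component that meets its support. In the asymmetric case, $h(E)>0$ if and only if $E$ is connected.

\vspace{2mm}
\noindent{\bf Stationarity:} As in~\cite{fs}, a point $\bw\ge0$ is \textbf{D-min-stationary} if the one-sided directional derivative $F'(\bw,\by)$ is non-negative for all feasible directions $\by$. It is \textbf{D-stationary} if these derivatives are all non-negative or all non-positive.

\begin{definition}\label{def_benign}
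Problem~\eqref{P} has a \textbf{benign landscape} if:
\begin{itemize}
\item[1.] $\bw^*$ is a global minimum, and there is no other local minimum;
\item[2.] $\bw^*$ is the only D-stationary point with positive entries;
\item[3.] when $\Omega$ is connected, the D-min-stationary points are exactly $\bw^*$ and $0$;
\item[4.] in the symmetric case, $0$ is a local maximum.
\end{itemize}
\end{definition}

\begin{remark}\label{rem_origin}
The origin is never a local maximum in the asymmetric case, because $F(t\be_1)=F(0)+\alpha t^2$ for $0\le t\le1$, where $\be_1$ is the first unit vector.
\end{remark}

Let $\Sign(t)=\{\sign t\}$ for $t\ne0$ and $\Sign(0)=[-1,1]$. Call $\bw$ \textbf{critical} if $\bw>0$ and there are multipliers $z_{ij}\in\Sign(w_iw_j-X_{ij})$, one for each edge, and $\mu\in2\alpha\Sign(\sum_i\sigma_iw_i^2)$ such that
\begin{equation}\label{kkt}
\sum_{j\sim i}z_{ij}w_j+\mu\sigma_iw_i+4\lambda(w_i-1)_+^3=0\qquad\text{for all }i\in V.
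\end{equation}
In the symmetric case we take $\mu=0$. In the asymmetric case, replacing $(\sigma,\mu)$ by $(-\sigma,-\mu)$ changes neither $F$ nor~\eqref{kkt}. When studying a critical point, we therefore always assume that
\begin{equation}\label{wlog}
\mu\ge0\qquad\text{and}\qquad\sum_i\sigma_iw_i^2\ge0.
\end{equation}

\begin{lemma}\label{l_reduce}
Suppose that $h(G)>0$, and that $\lambda>0$ or $B=\emptyset$. If no point other than $\bw^*$ is critical, then~\eqref{P} has a benign landscape.
\end{lemma}

\begin{proof}
The routine verification is in Appendix~\ref{app_reduce}.
\end{proof}

\section{Base Case: Exact Measurements}

We begin with the noiseless guarantees \cite[Theorems~4 and~5]{fs}, whose proof already contains the main idea.

\begin{theorem}\label{thm_clean}
Let $B=\emptyset$ and $\lambda\ge0$. Suppose that $\Omega$ has no bipartite component (symmetric case) or is connected (asymmetric case). Then~\eqref{P} has a benign landscape.
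\end{theorem}

Given a critical point $\bw$, define its \textbf{test vector} $\bs$, with support $A$, as follows.

\vspace{2mm}
\noindent{\bf Symmetric case:} Put $s_i=\sign(w_i-w_i^*)$, where $\sign0=0$.

\vspace{2mm}
\noindent{\bf Asymmetric case:} Put $s_i=\sigma_i$ if $\sign(w_i-w_i^*)=\sigma_i$, and $s_i=0$ otherwise. Since every edge has $\sigma_i=-\sigma_j$, the number $|s_i+s_j|$ is $1$ on edges leaving $A$ and $0$ on all other edges.

\begin{lemma}[Sign test]\label{l_sign}
Every critical point $\bw\ne\bw^*$ satisfies
\begin{equation}\label{key}
\sum_{(i,j)\in G}w_iw_j|s_i+s_j|+\mu\sum_{i\in A}w_i^2\ \le\ \sum_{(i,j)\in B}w_iw_j|s_i+s_j|.
\end{equation}
Moreover, $A\ne\emptyset$, and $A\ne V$ in the asymmetric case.
\end{lemma}

\begin{proof}
Multiply~\eqref{kkt} by $s_iw_i$ and sum over $i$:
\[
\sum_{(i,j)\in\Omega}z_{ij}w_iw_j(s_i+s_j)+\mu\sum_{i\in A}w_i^2+4\lambda\sum_is_iw_i(w_i-1)_+^3=0.
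\]
The last sum is non-negative, because $s_i=-1$ implies $w_i<w_i^*\le1$. Consider a good edge with $s_i+s_j>0$. Under either definition of $\bs$, one end is strictly above its true value and the other is not below its true value. Hence $w_iw_j>X_{ij}$ and $z_{ij}=1$. Likewise, $s_i+s_j<0$ forces $z_{ij}=-1$. So $z_{ij}(s_i+s_j)=|s_i+s_j|$ on $G$. On $B$ we use only $|z_{ij}|\le1$, and~\eqref{key} follows.

In the symmetric case, $A\ne\emptyset$ is clear. In the asymmetric case, $A=\emptyset$ would make all the numbers $\sigma_i(w_i^2-(w_i^*)^2)$ non-positive. Their sum is non-negative by~\eqref{wlog}, so $\bw=\bw^*$. If $A=V$, these numbers are all positive, so $\mu=2\alpha$ and~\eqref{key} reads $2\alpha\|\bw\|_2^2\le0$, which is impossible.
\end{proof}

Set $k=|A|$ in the symmetric case and $k=\min\{|A|,N-|A|\}$ in the asymmetric case. Then $k\ge1$, and the definitions of $h$ and $\Delta$ give
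\begin{equation}\label{count}
\sum_{(i,j)\in G}|s_i+s_j|\ge h(G)\,k,\qquad\sum_{(i,j)\in B}|s_i+s_j|\le\Delta(B)\,k.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm_clean}:} The hypothesis says that $h(G)>0$. At a critical point $\bw\ne\bw^*$, the left side of~\eqref{key} would be positive by~\eqref{count}, while the right side is zero. Now apply Lemma~\ref{l_reduce}.\hfill$\blacksquare$

\section{Extension to Corrupted Measurements}

From now on, $\lambda=N/2$. We first explain why degrees cannot control the two sides of~\eqref{key}. The proofs of the guarantees do not depend on this explanation.

\subsection{Identifiability}

Theorems~8 and~9 of~\cite{fs} assert that there is no spurious local minimum whenever
\begin{equation}\label{degree}
\delta(G)>(48/c^2)\,\kappa^4\Delta(B),
\end{equation}
provided that $G$ is connected and, in the symmetric case, not bipartite.

\begin{example}\label{ex}
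Let $n=2\ell\ge4$, $P=\{1,\dots,\ell\}$ and $Q=\{\ell+1,\dots,n\}$. Let $\bu^*$ equal $1$ on $P$ and $1/2$ on $Q$, and let $\bar\bu$ equal $1/2$ on $P$ and $1$ on $Q$. Observe the matrix entries
\[
\Omega=(P\times Q)\cup(Q\times P)\cup\{(1,1),(2,2),(n,n)\},
\]
and corrupt only the last one, from $1/4$ to $X_{nn}=1$. The same data define an asymmetric instance with $\bv^*=\bu^*$.
\end{example}

In both instances, $G$ is connected, $\kappa=2$, $\delta(G)\ge\ell$, $\Delta(B)\le2$, and $c=1/2$ is admissible. In the symmetric instance $G$ has a loop, so it is not bipartite. All the hypotheses above thus hold for large $\ell$, whatever constant replaces $48$.

\begin{proposition}\label{prop_counter}
In Example~\ref{ex}, the point $\bar\bu$ is a strict local minimum of the symmetric problem, and $(\bar\bu,\bar\bu)$ is a strict local minimum of the asymmetric problem. Both have value $3/2$, while the truth has value $3/4$.
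\end{proposition}

\begin{proof}
The computation is in Appendix~\ref{app_counter}.
\end{proof}

A different regularizer cannot rescue the statement. If $(2,2)$ is deleted from $\Omega$, then $\bu^*$ and $\bar\bu$ each explain the same data with one bad entry, and they satisfy the hypotheses with the same parameters. No objective built from these data and parameters can have each of them as its unique global minimum.

The step that fails is the lower bound on $f_G$ in \cite[Appendix~H]{fs}. At $\bar\bu$, the extreme sets $T_1,T_2$ used there are $P,Q$, and the good edges between them contribute nothing.

\subsection{Deterministic Guarantees}

Replacing the minimum degree by the expansion removes this obstruction.

\begin{theorem}\label{thm_det}
In both the symmetric and the asymmetric case,~\eqref{P} has a benign landscape if
\begin{equation}\label{H}
h(G)>(16/c^2)\,\kappa^4\Delta(B).
\end{equation}
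\end{theorem}

Write $h=h(G)$ and $\Delta=\Delta(B)$, so that~\eqref{H} reads $\gamma^2h>16\Delta$. In view of~\eqref{key} and~\eqref{count}, it only remains to show that the weights $w_iw_j$ are comparable.

\begin{lemma}\label{l_box}
Under~\eqref{H}, every critical point $\bw\ne\bw^*$ satisfies $\gamma/2\le w_i\le2$ for all $i$.
\end{lemma}

\begin{proof}
Let $M=\max\{1,w_{\max}\}$. If $w_i<\gamma/M$, then $w_i<1$ and $w_iw_j<X_{ij}$ on every edge at $i$, so~\eqref{kkt} becomes
\begin{equation}\label{small}
\mu\sigma_iw_i=\sum_{j\sim i}w_j\ge h\,w_{\min}>0.
\end{equation}

\emph{The multiplier.} We claim that $\mu\le\min\{h,N\}M^2/16$. In the symmetric case, $\mu=0$. In the asymmetric case, every $i\in A$ has $w_i\ge\gamma/M$: this follows from $w_i>w_i^*$ if $\sigma_i=1$, and from~\eqref{small} if $\sigma_i=-1$. Hence~\eqref{key} gives
\[
\mu\frac{\gamma}{M}\sum_{i\in A}w_i\le\mu\sum_{i\in A}w_i^2\le\Delta M\sum_{i\in A}w_i.
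\]
So $\mu\le\Delta M^2/\gamma\le hM^2/16$, and $h\le N$ in this case.

\emph{The largest entry.} Suppose that $w_i=M\ge2$. A good edge at $i$ has either $z_{ij}=1$ or $Mw_j\le X_{ij}\le1$, so $-z_{ij}w_j\le1/M$. Also, $\Delta\le h/16\le N/8$. Thus~\eqref{kkt} yields the contradiction
\[
\frac{NM^3}{4}\le2N(M-1)^3\le\frac{2N}{M}+\Delta M+\mu M\le\Big(\frac18+\frac1{32}+\frac1{16}\Big)NM^3.
\]
Therefore $M<2$, and consequently $\mu<h$.

\emph{The smallest entry.} If $w_i=w_{\min}<\gamma/2$, then~\eqref{small} applies and gives $\mu\ge h$, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm_det}:} At a critical point $\bw\ne\bw^*$, Lemma~\ref{l_box} places every weight $w_iw_j$ in $[\gamma^2/4,\,4]$. Then~\eqref{key} and~\eqref{count} give $\gamma^2hk/4\le4\Delta k$, contrary to~\eqref{H}. Now apply Lemma~\ref{l_reduce}.\hfill$\blacksquare$

\vspace{2mm}
To use the theorem, we need the expansion of the full set of entries.

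\begin{lemma}\label{l_full}
If $\Omega$ consists of all entries of $X$, then $h(\Omega)\ge n$ in the symmetric case and $h(\Omega)\ge m/2$ in the asymmetric case.
\end{lemma}

\begin{proof}
If $\bs$ has $a$ entries equal to $1$ and $b$ entries equal to $-1$, and $k=a+b$, then
\[
\sum_{i,j}|s_i+s_j|=2a^2+2b^2+2k(n-k)\ge k^2+2k(n-k)\ge kn.
\]
If $A$ consists of $a$ rows and $b$ columns, and $k=a+b\le N/2\le n$, then
\[
|\partial_\Omega A|=a(n-b)+b(m-a)=\tfrac12mn-\tfrac12(m-2a)(n-2b).
\]
When $2a\le m$ and $2b\le n$, the middle expression is at least $km/2$. Otherwise, $m-2a$ and $n-2b$ have opposite signs, since their sum is non-negative. The last expression is then at least $mn/2\ge km/2$.
\end{proof}

\begin{corollary}\label{cor_full}
The degree condition~\eqref{degree} implies a benign landscape whenever $h(G)\ge\delta(G)/3$. In particular, it does so when all entries are observed.
\end{corollary}

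\begin{proof}
The first claim is immediate from Theorem~\ref{thm_det}. Under full observation, Lemma~\ref{l_full} gives $h(\Omega)\ge\delta(\Omega)/2$. Hence $h(G)\ge h(\Omega)-\Delta(B)\ge(\frac12-\frac1{48})\delta(G)$.
\end{proof}

\subsection{Probabilistic Guarantees}

Now let each entry be observed with probability $p$ and corrupted with probability $d$, all independently. In the symmetric case, this is done for the pairs $i\le j$.

\begin{theorem}\label{thm_prob}
Let $n\ge m\ge2$, with $m=n$ in the symmetric case. Put $r=m/n$, and suppose that for some $\eta>0$,
\[
d<\frac{r}{(144/c^2)\kappa^4+r},\qquad p>\frac{(1740/c^2)\,\kappa^4(1+\eta)\log n}{m}.
\]
Then, with probability at least $1-2n^{-\eta}$, the graph $\Omega$ is connected and~\eqref{P} has a benign landscape for all values of the corrupted entries allowed by Assumption~\ref{assum}.
\end{theorem}

We use the Chernoff bound in the following form (\cite[Chapter~1]{dp}). If $Y$ is a sum of independent random variables with values in $[0,b]$, and $\tau\ge\mathbb{E}Y$, then
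\begin{equation}\label{chernoff}
\mathbb{P}(Y\le\mathbb{E}Y/2)\le e^{-\mathbb{E}Y/(8b)},\qquad\mathbb{P}(Y\ge2\tau)\le e^{-\tau/(3b)}.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm_prob}:} We verify~\eqref{H}. We may count all observed corrupted entries as bad, since moving an edge from $B$ to $G$ preserves~\eqref{H}. An entry is then good with probability $q=p(1-d)$. Put $L=(1+\eta)\log n$ and $\tau=\gamma^2mq/144$. The bound on $d$ gives $npd<\tau$ and $1-d>144/145$. The bound on $p$ then gives $\tau>12L$, and so $mq>1728L$.

\emph{Bad edges.} The number of bad edges at a vertex is binomial with mean at most $npd$. By~\eqref{chernoff}, all these numbers are below $2\tau$, except with probability $2ne^{-4L}\le n^{-\eta}$. Counting a possible loop twice, we obtain $\Delta(B)<2\tau+1<9\tau/4$.

\emph{Good edges.} For each set $A$ of size $k$ with $1\le k\le N/2$, consider $Y_A=|\partial_GA|$. In the symmetric case, consider also, for each $\bs\in\{-1,0,1\}^n$ with $\|\bs\|_1=k\ge1$,
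\[
Y_{\bs}=\frac12\sum_{i,j=1}^n\xi_{ij}|s_i+s_j|\ \le\sum_{(i,j)\in G}|s_i+s_j|,
\]
where $\xi_{ij}=\xi_{ji}$ indicates that the pair is good. Each of these variables is a sum of independent terms in $[0,2]$, one for each unordered pair. Each has mean at least $kmq/2$. For $Y_A$ in the symmetric case this is because $k(n-k)\ge kn/2$, and for the others it is Lemma~\ref{l_full}. There are at most $(3n)^k$ variables for each $k$. By~\eqref{chernoff}, all of them exceed their thresholds $kmq/4$, except with probability
\[
\sum_{k\ge1}\big(3n\,e^{-mq/32}\big)^k\le\sum_{k\ge1}\big(n^{-\eta}/2\big)^k\le n^{-\eta}.
\]
In that event, $G$ is connected and $h(G)\ge mq/4$.

Outside the two exceptional events, $\gamma^2h(G)\ge36\tau>16\Delta(B)$, and Theorem~\ref{thm_det} applies.\hfill$\blacksquare$

\begin{remark}
In the symmetric case, one may prefer to list each sampled off-diagonal entry in $\Omega$ as both $(i,j)$ and $(j,i)$. Then $\sum_{(i,j)\in G}|s_i+s_j|=2Y_{\bs}$, and $\Delta(B)$ at most doubles. So the theorem holds under this convention too.
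\end{remark}

\section{Conclusion}

The landscape of non-negative rank-1 RPCA is governed by inequality~\eqref{key}, which comes from testing the stationarity equations against the signs of the errors. Without noise, it rules out spurious critical points at once. With noise, it does so when the expansion of the good measurements dominates the degree of the bad ones. A large minimum degree cannot substitute for expansion in general. Random measurements do expand, however, and the probabilistic guarantee of Fattahi and Sojoudi follows with its original constants.

\appendix

\section{Proof of Lemma~\ref{l_reduce}}\label{app_reduce}

Since $h(G)>0$, the graph $\Omega$ has no isolated vertex, and it is connected in the asymmetric case.

\emph{Positive points.} Fix $\bw>0$. As the multipliers range over their intervals, the left sides of~\eqref{kkt} form a compact convex set $\mathcal{C}\subset\mathbb{R}^N$. Differentiating $F$ term by term gives $F'(\bw,\by)=\max_{\bg\in\mathcal{C}}\langle\bg,\by\rangle$. If $0\notin\mathcal{C}$, let $\by$ be the point of $\mathcal{C}$ nearest to $0$. Then $\langle\bg,\by\rangle\ge\|\by\|_2^2>0$ on $\mathcal{C}$, so $F'(\bw,-\by)<0<F'(\bw,\by)$. Hence every positive D-stationary point is critical, and therefore equals $\bw^*$.

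\emph{Boundary points.} If $w_i=0$ and some neighbor of $i$ is positive, then $F'(\bw,\be_i)=-\sum_{j\sim i}w_j<0$, because all observed entries are positive. So a D-min-stationary point is either positive or zero on each component of $\Omega$. If it is zero on a component, replace it there by $t\bw^*$ with $t>0$ small. The balance term stays zero, since either $\sigma=0$ or the component is $V$. Thus $F$ decreases by $t^2\sum w_i^*w_j^*>0$, where the sum is over the edges of the component. Hence every local minimum is positive.

A global minimum exists, because $F$ is coercive if $\lambda>0$ and $F(\bw^*)=0$ if $B=\emptyset$. By the above, it is $\bw^*$, and Statements~1 and~2 of Definition~\ref{def_benign} hold. Finally, near the origin,
\[
F(\bw)=F(0)-\sum_{(i,j)\in\Omega}w_iw_j+\alpha\Big|\sum_i\sigma_iw_i^2\Big|.
\]
So all directional derivatives vanish at $0$, and $0$ is a local maximum when $\sigma=0$. Together with the description of boundary points, this gives Statements~3 and~4.\hfill$\blacksquare$

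\section{Proof of Proposition~\ref{prop_counter}}\label{app_counter}

We use the matrix indices of Example~\ref{ex}. The truth has one nonzero residual, at $(n,n)$. The point $(\bar\bu,\bar\bu)$ has two, at $(1,1)$ and $(2,2)$. Each has size $3/4$, and both penalties vanish at both points. This gives the stated values.

Move from $(\bar\bu,\bar\bu)$ in the direction with row entries $\bar u_ix_i$ and column entries $\bar u_jy_j$, where $\bx=\by$ in the symmetric problem. Put $\theta_{ij}=x_i+y_j$, and let $T$ be the sum of $|\theta_{ij}|$ over $(P\times Q)\cup(Q\times P)$. The quartic penalty has derivative zero. The derivative of the loss is
\[
\tfrac12T+|\theta_{nn}|-\tfrac14(\theta_{11}+\theta_{22})\ \ge\ \tfrac14T+\tfrac12|\theta_{nn}|,
\]
where we used $\theta_{ii}=\theta_{in}+\theta_{ni}-\theta_{nn}$ for $i=1,2$. The pairs that occur on the right connect all rows and columns. So the right side is positive unless $\bx=t\mathbf{1}$ and $\by=-t\mathbf{1}$ for some $t$. In the symmetric problem, this forces $t=0$. In the asymmetric problem, the balance term has a non-negative derivative in every direction, and in this direction the derivative is $4\alpha|t|\,\|\bar\bu\|_2^2$.

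Thus $F$ has a positive derivative in every nonzero direction. Since $F$ is locally Lipschitz and the unit sphere is compact, the point is a strict local minimum.\hfill$\blacksquare$

\end{document}
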